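# The Memory Cost of Defending Continual Learning Against Data Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

In clean linear regression, continual learning (CL) loses nothing against offline training, because a quadratic regularizer stores a sufficient statistic. We prove that under data poisoning no summary of polynomial size can play this role. Suppose that an $\epsilon$ fraction of $T$ labels is poisoned and that the learner carries $m$ bits between tasks. For informative $p$-dimensional tasks with Gaussian noise, sufficiently small $\epsilon$, and $m$ above a polynomial threshold, the minimax excess risk is

$$\Theta\Big(\sigma^2\Big[\frac pT+\epsilon^2\Big(1+\frac{p}{\ln^2 m}\Big)\Big]\Big).$$

Offline robustness therefore costs $\exp(\Theta(\sqrt p))$ bits. This exact law is proved for $\epsilon$ exponentially small in $p$, but a gap of $p^{1-\delta}$, for any $\delta>0$, already appears with polynomially many i.i.d. tasks. That gap holds against any prescribed polynomial memory and any prescribed polynomial number of passes. The lower bounds are unconditional and cover regularization, replay and detection alike. The matching defense is deterministic and makes one pass.

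## 1 Introduction

Continual learning (CL) trains one model on a stream of tasks while keeping little of the old data. Much of its theory concerns linear regression (Evron et al., 2022), where the clean problem has a satisfying answer. With a suitable quadratic regularizer, a learner that stores $O(p^2)$ numbers matches an estimator that sees all tasks together (Zhao et al., 2024).

Hu and Duan (2026) developed a theory of poisoning in this setting. They showed that regularization cannot guarantee convergence when a linear number of tasks receive shifted or unbounded perturbations. They also gave a verification defense with excess risk $O(K^2/T)$ when $K$ of $T$ tasks are poisoned. However, the two kinds of attack in their impossibility theorem also defeat an offline learner. This leaves open whether learning continually makes a model easier to poison at all.

Results in robust statistics might suggest that it does not. Offline, regression depth attains squared error of order $\sigma^2(p/T+\epsilon^2)$, where $\epsilon=K/T$ (Gao, 2020). In several contamination models, one-pass algorithms with nearly linear memory come close to offline guarantees (Pesme and Flammarion, 2020; Diakonikolas et al., 2022).

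The closest known barriers are of other kinds. Diakonikolas et al. (2026) prove statistical-query and low-degree lower bounds when randomly selected labels are contaminated. Pensia et al. (2026) prove memory–sample tradeoffs, up to quadratic memory, for problems that include robust mean testing. Dudeja and Hsu (2024) prove multi-pass tradeoffs for tensor PCA and non-Gaussian component analysis, and Chen et al. (2022) bound the memory of clean PAC continual learning. Cheu et al. (2021) and Acharya et al. (2021) show that local information constraints amplify attacks when the adversary rewrites protocol messages. Our adversary can change only labels. We know of no earlier proof that robust regression needs superpolynomial memory to attain its offline rate.

We address two questions:

*(i) Is a continual learner inherently easier to poison than an offline learner?*

*(ii) How much robustness can $m$ bits of memory buy?*

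**Table 1.** The poisoning term of the excess risk, in units of $\sigma^2\epsilon^2$.

| Regime | Learner | Poisoning term |
|---|---|---|
| $\epsilon\le c\,8^{-p}$ | offline | $\Theta(1)$ (Thm. 5.1) |
| $\epsilon\le c\,8^{-p}$ | $m$ bits, one pass | $\Theta(1+p/\ln^2m)$ (Thm. 5.1) |
| an instance with $T=\mathrm{poly}(p)$ | offline | $\le p^{\delta}$ (Thm. 5.2) |
| the same instance | $p^A$ bits, $p^A$ passes | $\ge p^{1-\delta}$ (Thm. 5.2) |

Our contributions are as follows.

- *A limit for every bounded-memory defense.* In Section 3 we construct an attack that erases the regression signal and leaves evidence only in Fourier coefficients too small for the learner to accumulate.
- *A matching defense.* In Section 4 we combine a cascade of regularized learners with a sketch of higher-order moments. The guarantee holds for any task order and for perturbations of any size or pattern.
- *The memory–robustness tradeoff.* In Section 5 we derive the exact minimax rate and the separation at polynomial horizons.

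## 2 System Model and Problem Formulation

### 2.1 Continual Learning Model

Task $t\in[T]$ consists of a feature vector $x_t\in\mathbb R^p$ and a label

$$y_t=\langle x_t,w^*\rangle+\sigma\xi_t+\eta_t,\qquad \|w^*\|^2\le W.$$

The $\xi_t$ are independent standard Gaussians, and $\eta_t$ is the adversary's perturbation. This is the label-poisoning model of Hu and Duan (2026), with Gaussian noise and one sample per task. The excess risk is $\mathcal R(\hat w)=\mathbb E\|\hat w-w^*\|^2$.

We assume $W\ge\sigma^2$ and write $\ell=\ln(3TW/\sigma^2)$. The learner knows all scalar parameters of the problem. The letters $c$ and $C$ denote positive absolute constants unless stated otherwise.

**Definition 2.1** (Bounded-memory learner). An *$m$-bit learner* has a state in $\{0,1\}^m$. Each new state is an arbitrary measurable function of the old state, the time, the current task and a random seed. The output is a function of the final state and the seed. A *$q$-pass* learner reads the same stream $q$ times. CL is the case $q=1$, and an *offline* learner has no memory limit.

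Computation is unrestricted. The definition includes every finite-precision combination of regularizers, checkpoints, replay buffers and detection scores.

**Definition 2.2** (Informative tasks). The features are *$\alpha$-informative* if $\|x_t\|^2\le p$ for all $t$ and, for every unit vector $v$,

$$\frac1T\sum_t\min\{\langle x_t,v\rangle^2,1\}\ge\alpha,\qquad \frac1T\sum_t\langle x_t,v\rangle^2\le2 .$$

This quantifies Hu and Duan's requirement that a linear share of the tasks excite each direction. It places no condition on the order of the tasks.

### 2.2 Data Poisoning Attack Model

An attack changes at most $K\ge1$ labels, and we set $\epsilon=K/T$. When choosing $\eta_t$, the adversary knows $w^*$, all features, and the clean labels up to and including time $t$. It may randomize.

**Definition 2.3** (White-box or blind attack). A *white-box* attack also knows the learner's rule and entire seed, and hence its state. A *blind* attack depends on the learner only through the number $qm$.

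Let $\mathcal R_m^*$ be the minimax excess risk of one-pass $m$-bit learners. The maximum ranges over $\alpha$-informative features, parameters $w^*$ and white-box attacks.

## 3 Fundamental Limits for Bounded-Memory Defenses

The hard tasks use polynomial features of binary inputs. For integers $d,r\ge1$, set

$$\Omega=(\{\pm1\}^d)^r,\qquad N=|\Omega|=2^{dr},\qquad p=d^r,\qquad x(z)=z^1\otimes\cdots\otimes z^r\in\{\pm1\}^p .$$

For $r=1$, the features are the vertices of the cube.

**Theorem 3.1.** *Let $x_t=x(z_t)$, where the $z_t$ either cycle through $\Omega$ or are i.i.d. uniform on $\Omega$. Suppose $\epsilon\le N^{-3}$. For every $q$-pass $m$-bit learner, there are a parameter $w^*$ and an attack such that*

$$\mathcal R(\hat w)\ \ge\ c\,\sigma^2\epsilon^2\,p\,\Big(C+\frac{C\ln Q}{r}\Big)^{-2r}.$$

*This holds in each of the following cases:*

*(a) the attack is white-box and $Q=qm$;*

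*(b) the attack is blind and $Q=qm\max\{1,K^2/T\}$.*

The proof is in Appendix A. Its starting point is that shifting the mean of a Gaussian label by $b$ requires changing the label only with probability $O(|b|/\sigma)$. The adversary thus pays the $L_1$ norm of its shift. In contrast, a learner with little memory gains information at a rate governed by the *largest Fourier coefficient* of the signal that remains. Two lemmas make this precise.

Write $\hat f(S)=\mathbb E_z[f(z)z^S]$ for the Fourier coefficients of a function on $\Omega$. Let $g_0(z)=\prod_{i=1}^r\sum_{j=1}^d z^i_j$, which is a linear function of $x(z)$.

**Lemma 3.2.** *Let $k\ge r$ be an integer and $V=(2ek/r)^r$. There is a function $g:\Omega\to\mathbb R$ with $\mathbb E|g|\le V$ such that every Fourier coefficient of $g_0-g$ has absolute value at most $V2^{-k}$.*

For $r=1$, this is the approximate Rademacher projection of Pisier (1980); see also Méla (1982). In that case, cancelling $g_0$ exactly costs about $\sqrt p$, while cancelling it up to coefficients of size $O(k2^{-k})$ costs only $O(k)$.

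For the second lemma, fix the features and the seed, and split $[T]$ into consecutive blocks. Let $\Pi$ list the learner's states at the end of every block in every pass. Let $P_\mu$ be the law of $\Pi$ when the label vector has law $\mathcal N(\mu,I_T)$. Write $\mu_j$ for the restriction of $\mu$ to block $j$.

**Lemma 3.3.** *If $\mu$ is random and $\|\mu_j\|\le1$ for all $j$, then*

$$\mathbb E_\mu\,\mathrm{KL}(P_0\|P_\mu)\le\sum_j\Big(5qm\,\big\|\mathbb E\,\mu_j\mu_j^\top\big\|_{\rm op}+C\,\mathbb E\|\mu_j\|^4\Big).$$

Its proof adapts the geometric communication bounds of Han et al. (2018). We use the usual view of a stream as a communication protocol, as in Dagan and Shamir (2018) and Dudeja and Hsu (2024).

Taking $k$ of order $r+\ln Q$ in these lemmas gives case (b). For case (a), the adversary also uses Marton's (1986) sequential coupling to remove whatever evidence the learner retains. Etesami et al. (2020) use concentration of measure for online tampering in a related way.

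## 4 Screen-and-Sketch Defense Against Arbitrary Label Poisoning

We rescale to $\sigma=1$ when describing the defense.

### 4.1 Design of the Screen-and-Sketch Defense

The first stage makes the effect of each poisoned label bounded. It runs $L$ ridge learners, each using the quadratic regularizer of Zhao et al. (2024). A task trains the first learner that is uncertain about its features, after its label has been checked against the previous learner's prediction. This routing follows the layered linear bandit algorithms of Auer (2002) and Chu et al. (2011).

A task that passes all levels has an accurate prediction $\hat y$, and its label is replaced by

$$\tilde y=\hat y+\sqrt e\,\sin(y-\hat y).$$

For a clean label, the bias of $\tilde y$ is cubic in the prediction error.

The second stage stores enough to correlate residuals with a bounded test function for each direction $v$. Regression depth uses the tests $\operatorname{sign}\langle x,v\rangle$. We use the smoother tests

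$$\operatorname{Si}(\theta\langle x,v\rangle),\qquad \operatorname{Si}(s)=\int_0^s\frac{\sin u}{u}\,du,\qquad\theta=\frac k{\sqrt p},\qquad 1\le k\le\sqrt p .$$

A larger $k$ makes the tests steeper and more resistant to poisoning, but more expensive to store. Lemma 4.2 below approximates them by $\langle a_v,\Phi(x)\rangle$ for a feature map $\Phi$. Here $v$ ranges over an $(\alpha/64)$-net $\mathcal V$ of the unit sphere, with $|\mathcal V|\le(192/\alpha)^p$.

Set $B_i=2^{-i}\sqrt{pW}$, and let $L$ be the least integer with $B_L\le\epsilon^{1/3}$. The remaining parameters are

$$\tau=C\sqrt\ell,\qquad \kappa=\frac{\epsilon^{1/3}}{16\tau\sqrt K},\qquad \beta=\frac1{\lceil2T\sqrt{pW}\rceil}.$$

**Algorithm 1** (Screen-and-sketch defense)

1. Initialize $H_i=I/W$ and $f_i=0$ for $i\in[L]$, together with $s=0$ and $M=0$.
2. For each task $(x,y)$, round all entries toward zero to multiples of $\beta$, set $\hat y=0$, and do the following.
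   - For $i=1,\dots,L$:
     - If $x^\top H_i^{-1}x\le\kappa^2$, the task *passes* level $i$. Set $\hat y$ to $x^\top H_i^{-1}f_i$, clipped to $[-B_0,B_0]$.
     - Otherwise level $i$ *absorbs* the task. If $|y-\hat y|>B_{i-1}+\tau+1$, first replace $y$ by the integer nearest to $\hat y$. Add $xx^\top$ to $H_i$ and $yx$ to $f_i$, and move to the next task.
   - If the task passed every level, compute $\tilde y$ and round it to a multiple of $\beta$. Add $\tilde y\,\Phi(x)$ to $s$ and $\Phi(x)x^\top$ to $M$.
3. Output $\hat w\in\arg\min_{\|w\|^2\le W}\max_{v\in\mathcal V}|\langle a_v,s-Mw\rangle|$.

### 4.2 Theoretical Analysis of the Screen-and-Sketch Defense

Throughout this subsection, assume that

$$\text{the features are }\alpha\text{-informative},\qquad T\ge Cp\ell/\alpha^2,\qquad \epsilon\le c\alpha. \tag{1}$$

Let $\mathcal G$ be the set of tasks that pass every level. In the next lemma, $x_t$ denotes the rounded feature vector.

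**Lemma 4.1.** *Suppose $\epsilon\le\epsilon_0:=c\,(\alpha/(p\ell^3))^3$. Then $\mathcal G$ depends only on the features and omits at most $\alpha T/4$ tasks. For $t\in\mathcal G$,*

$$\tilde y_t=\langle x_t,w^*\rangle+\zeta_t+b_t ,$$

*where the $\zeta_t$ are martingale differences with $|\zeta_t|\le3$. With probability at least $1-1/(TW)$, we have $\sum_{t\in\mathcal G}|b_t|\le8K$.*

**Lemma 4.2.** *There are a dimension $D\le e^{2k}(2p/\alpha)^C$, a map $\Phi$ into $\mathbb R^D$, and vectors $a_v$ such that $h_v(x):=\langle a_v,\Phi(x)\rangle$ satisfies*

$$|h_v(x)-\operatorname{Si}(\theta\langle x,v\rangle)|\le\alpha\theta/32\qquad\text{for all }\|x\|^2\le p\text{ and }v\in\mathcal V .$$

*The coordinates of $\Phi$ lie on a common grid and need $O(k+\ln(2p/\alpha))$ bits each.*

When $\epsilon>\epsilon_0$, a small weighted replay buffer suffices. The next proposition combines the deterministic stream summaries of Bagchi et al. (2007) with a depth-type estimator (Gao, 2020). It also shows that a lower bound such as Theorem 3.1 must take $\epsilon$ small relative to the memory.

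**Proposition 4.3.** *A deterministic one-pass learner with $Cp^2\ell^5/\epsilon^2$ bits attains $\mathcal R(\hat w)\le C\alpha^{-2}\sigma^2(p/T+\epsilon^2)$.*

Together, these results cover the whole range (1).

**Theorem 4.4.** *Under (1), for every $m\ge(2p\ell/\alpha)^C$, there is a deterministic one-pass $m$-bit learner such that, for every $w^*$ and every white-box attack,*

$$\mathcal R(\hat w)\le\frac{C\sigma^2}{\alpha^3}\Big[\frac pT+\epsilon^2\Big(1+\frac p{\ln^2m}\Big)\Big].$$

The proofs are in Appendix B. The learner does not need to know the features in advance.

## 5 Optimal Tradeoff Between Memory and Robustness

For $r=1$, the bounds of Sections 3 and 4 match.

**Theorem 5.1.** *Fix $\alpha\le1/18$, and allow constants to depend on $\alpha$. If $T\ge Cp\ell$, $\epsilon\le c\,8^{-p}$ and $m\ge(2p\ell)^C$, then*

$$\mathcal R^*_m=\Theta\Big(\sigma^2\Big[\frac pT+\epsilon^2\Big(1+\frac p{\ln^2m}\Big)\Big]\Big).$$

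*The offline minimax risk is $\Theta(\sigma^2[p/T+\epsilon^2])$.*

In this regime, a continual learner keeps the clean rate $\sigma^2p/T$ exactly when

$$K=O\big(\sqrt T\,\min\{\ln m,\sqrt p\}\big),$$

whereas an offline learner keeps it up to $K$ of order $\sqrt{pT}$. For $K\ge\sqrt{pT}$, matching the offline rate requires $\ln m=\Omega(\sqrt p)$, and this also suffices. By Theorem 3.1(b), hiding the seed does not change the rate when $K^2/T\le m^{O(1)}$.

Theorem 5.1 needs a horizon that is exponential in $p$. Letting $r$ grow with $d$ fixed gives almost the same gap with polynomially many tasks.

**Theorem 5.2.** *Fix $A\ge1$ and $\delta\in(0,1/2)$, and let $W=\sigma^2$. For infinitely many $p$, there are a horizon $T\le p^{C(A,\delta)}$, a budget $K=\sqrt{pT}$, and a known isotropic distribution on $\{\pm1\}^p$ for which i.i.d. features give the following.*

*(a) An offline learner has $\mathcal R(\hat w)\le p^\delta\sigma^2\epsilon^2$ for every $w^*$ and every attack.*

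*(b) Every randomized learner with at most $p^A$ bits and $p^A$ passes has $\mathcal R(\hat w)\ge p^{1-\delta}\sigma^2\epsilon^2$ for some $w^*$ and some blind attack.*

Both theorems are proved in Appendix C. The tasks in Theorem 5.2 share one distribution, so the gap does not rely on task drift or an unfavorable order.

## 6 Conclusion

Poisoning separates continual from offline learning in a model where the two agree on clean data. The gap can be linear in the dimension, and additional memory reduces it only by the square of its logarithm.

Our results are information-theoretic. They assume Gaussian noise of known variance, and the defense is not claimed to be computationally efficient. The exact tradeoff when $\epsilon$ lies between $8^{-p}$ and an inverse power of $m$ remains open.

## A Missing details from Section 3

In all appendices we rescale so that $\sigma=1$ and $W\ge1$.

### A.1 Proof of Lemma 3.2

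Let $P$ be a polynomial of degree at most $k$ with $|P|\le1$ on $[-1,1]$. The polynomial $\omega^kP((\omega+\omega^{-1})/2)$ has modulus at most $1$ on the unit circle, and hence on $|\omega|=e^{-s}$ for $s>0$. Thus $|P|\le e^{ks}$ on and inside the ellipse with semi-axes $\cosh s$ and $\sinh s$. This ellipse encloses the disc of radius $s$. Cauchy's estimate with $s=r/k$ bounds the degree-$r$ coefficient of $P$ by $(ek/r)^r$.

After rescaling, that coefficient is a linear functional of norm at most $V$ for the supremum norm on $[-\frac12,\frac12]$. The Hahn–Banach and Riesz theorems give a signed measure $\nu$ on this interval with

$$\|\nu\|\le V,\qquad\int\rho^j\,d\nu=\mathbf 1\{j=r\}\quad(0\le j\le k).$$

For $j>k$, we have $|\int\rho^j\,d\nu|\le V2^{-k}$.

The product $R_\rho(z^i)=\prod_j(1+\rho z^i_j)$ is nonnegative and has mean $1$. Define

$$g(z)=\int\prod_{i=1}^r\frac{R_\rho(z^i)-R_{-\rho}(z^i)}2\,d\nu(\rho).$$

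The $r$ factors are independent and each has $L_1$ norm at most $1$, so $\mathbb E|g|\le V$.

If $S$ meets each of the $r$ groups of coordinates in an odd number of elements, then $\hat g(S)=\int\rho^{|S|}d\nu$. Otherwise $\hat g(S)=0$. The sets of the first kind with $|S|=r$ are exactly the monomials of $g_0$, and they have coefficient $1$. Every other coefficient has absolute value at most $V2^{-k}$. ∎

### A.2 Proof of Lemma 3.3

Let $Y_j$ be the labels in block $j$, and let $\mathbb E_0$ denote expectation for standard Gaussian labels.

For a transcript $\pi$, let $A_j(\pi)$ be the set of values of $Y_j$ that, in every pass, take the incoming state in $\pi$ to the outgoing state in $\pi$. Then $\{\Pi=\pi\}=\prod_jA_j(\pi)$. Consequently,

$$\frac{P_\mu(\Pi)}{P_0(\Pi)}=\prod_j\bar\Lambda_j,\qquad\bar\Lambda_j=\mathbb E_0[\Lambda_j\mid\Pi],\qquad\Lambda_j=e^{\langle\mu_j,Y_j\rangle-\|\mu_j\|^2/2}.$$

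Since $\mathbb E_0\bar\Lambda_j=1$,

$$\mathrm{KL}(P_0\|P_\mu)=\sum_j\mathbb E_0[\bar\Lambda_j-1-\ln\bar\Lambda_j].$$

Put $\varphi(x)=x+1/x-2$ for $x>0$. Using $-\ln x\le1/x-1$, we get

$$x-1-\ln x\le\varphi(x)=(x-1)^2+(1-x)\varphi(x)\le\tfrac32(x-1)^2+\tfrac12\varphi(x)^2 .$$

Let $s=\|\mu_j\|\le1$. The function $\varphi^2$ is convex, and $\varphi(e^u)\le u^2e^{|u|}$. Jensen's inequality therefore gives

$$\mathbb E_0\varphi(\bar\Lambda_j)^2\le\mathbb E_0\varphi(\Lambda_j)^2\le Cs^4 .$$

A direct calculation also gives

$$\mathbb E_0(\Lambda_j-1-\langle\mu_j,Y_j\rangle)^2=e^{s^2}-1-s^2\le s^4 .$$

With $\bar Y_j=\mathbb E_0[Y_j\mid\Pi]$, it follows that

$$\mathrm{KL}(P_0\|P_\mu)\le\sum_j\big(3\,\mathbb E_0\langle\mu_j,\bar Y_j\rangle^2+C\|\mu_j\|^4\big).\tag{2}$$

It remains to bound $\bar Y_j$, which does not depend on $\mu$. Suppose a set $A$ has standard Gaussian measure $\gamma(A)>0$, and let $b=\mathbb E_0[Y_j\mid Y_j\in A]$. By Jensen's inequality,

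$$e^{\|b\|^2}\le\mathbb E_0[e^{\langle b,Y_j\rangle}\mid Y_j\in A]\le e^{\|b\|^2/2}/\gamma(A).$$

Hence $\|\bar Y_j\|^2\le2\ln(1/\gamma(A_j(\Pi)))$.

Now condition on all blocks except $j$. The transcript is determined by the $q$ states leaving block $j$, so it takes at most $2^{qm}$ values. Each value $\pi$ that it takes has conditional probability $\gamma(A_j(\pi))$. Bounding the entropy of this conditional law gives $\mathbb E_0\|\bar Y_j\|^2\le2qm\ln2$. Averaging (2) over $\mu$ proves the lemma, since $6\ln2<5$. ∎

### A.3 Proof of Theorem 3.1

**The alternatives.** Let $C_0\ge1$ be the absolute constant in (3) below. Set

$$k=r+\lceil\log_4(C_0Q)\rceil,\qquad a=\frac\epsilon{8V},\qquad\lambda=\frac{\epsilon\,2^{-k}}8,$$

and take $g$ and $V$ from Lemma 3.2. Draw $u$ uniformly from $\Omega$, and put $w_u=a\,x(u)$. Then $\|w_u\|^2=a^2p\le1\le W$. Writing $uz$ for the coordinatewise product, we have $\langle w_u,x(z)\rangle=a\,g_0(uz)$.

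Let $f=a(g_0-g)$, and define $\mu^u\in\mathbb R^T$ by $\mu^u(t)=f(uz_t)$. All Fourier coefficients of $f$ have absolute value at most $\lambda\le N^{-3}$. In particular, $\|f\|_\infty\le N\lambda$.

**What the learner retains.** Use blocks of length $N^2$, with a possibly shorter last block. There are at most $2T/N^2$ blocks, since $T\ge1/\epsilon\ge N^3$.

Let $n_j$ be the largest number of times that one point of $\Omega$ occurs in block $j$. In the cyclic case, $n_j\le N$. In the i.i.d. case, each of the $N$ counts has mean and variance at most $N$, so $\mathbb En_j\le N+\sqrt{N\cdot N}=2N$.

For a vector $h$ indexed by block $j$, put $H(z)=\sum_{t:z_t=z}h_t$. Parseval's identity and Cauchy–Schwarz give

$$\mathbb E_u\langle\mu^u_j,h\rangle^2=\sum_S\hat f(S)^2\Big(\sum_zz^SH(z)\Big)^2\le\lambda^2N\sum_zH(z)^2\le\lambda^2Nn_j\|h\|^2 .$$

Also $\|\mu_j^u\|^4\le N^8\lambda^4\le N^2\lambda^2\le1$.

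Let $D_u=\mathrm{KL}(P_0\|P_{\mu^u})$, computed for fixed features and seed. Apply Lemma 3.3 and average over the features and the seed. This yields

$$\mathbb ED_u\le C_0\,qm\,T\lambda^2\le\frac{qm}Q\cdot\frac{T\epsilon^2}{64}.\tag{3}$$

**Producing a prescribed label law.** Let $\Gamma$ be a law on $\mathbb R^T$. The clean label at time $t$ is independent of the past, so the adversary can couple it maximally with $\Gamma(\cdot\mid y_{<t})$. This produces labels with law $\Gamma$. Each label is changed with conditional probability equal to the total variation distance between the two coupled laws. To respect the budget, the adversary stops after $K$ changes.

Since $\mathrm{TV}(\mathcal N(b,1),\mathcal N(b',1))\le|b-b'|/2$, we have

$$\mathbb E_u\sum_t\mathrm{TV}\big(\mathcal N(\langle w_u,x_t\rangle,1),\mathcal N(\mu^u(t),1)\big)\le\frac{TaV}2=\frac K{16}.\tag{4}$$

**Case (b).** When $w^*=w_u$, use $\Gamma_u=\mathcal N(\mu^u,I)$. The function $f$ is odd in each $z^i$, so $\mu^u(t)$ depends on $z_t$ only through $x_t$. This attack is blind.

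By (4) and Markov's inequality, the budget interrupts the attack with probability at most $1/16$. By (3), $\mathbb ED_u\le1/64$. Pinsker's inequality then gives $\mathbb E\,\mathrm{TV}(P_0,P_{\mu^u})\le1/8$.

**Case (a).** The adversary knows $\Pi$ as a function of the labels. Define $\Gamma_u'$ by

$$\frac{d\Gamma'_u}{d\Gamma_u}(y)=\frac{P_0(\Pi(y))}{P_{\mu^u}(\Pi(y))}.$$

This is well defined because Gaussian shifts have the same null sets. Under $\Gamma_u'$, the transcript has law exactly $P_0$, and $\mathrm{KL}(\Gamma_u'\|\Gamma_u)=D_u$. Pinsker's inequality, Cauchy–Schwarz and the chain rule give

$$\mathbb E\sum_t\mathrm{TV}\big(\Gamma'_u(\cdot\mid y_{<t}),\mathcal N(\mu^u(t),1)\big)\le\sqrt{T\,\mathbb ED_u/2}\le K/8,$$

where $y\sim\Gamma_u'$ and the last step uses (3). Together with (4), producing $\Gamma'_u$ takes at most $K/4$ changes in expectation. The budget therefore interrupts the attack with probability at most $1/4$.

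**The risk.** Let $E$ be the event $\|\hat w\|<a\sqrt p/2$. Let $\pi_0$ be its probability when $w^*=0$ and there is no attack. In both cases, the probability of $E$ under the attacked parameter $w_u$, averaged over $u$, is at least $\pi_0-1/4$.

One of $1-\pi_0$ and $\pi_0-1/4$ is at least $3/8$. Hence, either at $w^*=0$ or at some $w^*=w_u$,

$$\mathcal R(\hat w)\ge\frac38\cdot\frac{a^2p}4=\frac{3\epsilon^2p}{2048\,V^2}.$$

Finally, $V=(2ek/r)^r\le(C+C\ln Q/r)^r$. ∎

## B Missing details from Section 4

Rounding in Algorithm 1 moves each feature vector by at most $\beta\sqrt p\le\alpha/8$ and does not increase its norm. In the analysis of that algorithm, $(x_t,y_t)$ denotes the rounded task. Thus

$$y_t=\langle x_t,w^*\rangle+\xi_t+\eta_t+e_t,\qquad|e_t|\le1/T .$$

The two bounds in Definition 2.2 continue to hold with $3\alpha/4$ and $3$ in place of $\alpha$ and $2$.

### B.1 Proof of Lemma 4.1

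**Few tasks are absorbed.** The matrices $H_i$, and hence the routing, depend only on the features. Each task absorbed at level $i$ multiplies $\det H_i$ by more than $1+\kappa^2$. Since $\operatorname{tr}H_i\le p/W+Tp$, the determinant grows in total by a factor of at most $(1+TW)^p$.

Each level therefore absorbs at most $2p\ell/\kappa^2$ tasks. As $L\le C\ell$, the total number absorbed is at most $Cp\ell^3\epsilon^{1/3}T\le\alpha T/4$.

**The predictions are accurate.** Let $I_{i,t}$ be the set of tasks absorbed at level $i$ before time $t$, and let $H_{i,t}$ be the corresponding matrix. Let $\mathcal E$ be the event that, for all $i$ and $t$,

$$|\xi_t|\le\tau,\qquad\Big|x_t^\top H_{i,t}^{-1}\sum_{s\in I_{i,t}}x_s\xi_s\Big|\le\tau\sqrt{x_t^\top H_{i,t}^{-1}x_t}.$$

The second random variable is centered Gaussian with variance at most $x_t^\top H_{i,t}^{-1}x_t$. Hence

$$\Pr(\mathcal E^c)\le2T(L+1)e^{-\tau^2/2}\le1/(TW).$$

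We claim that, on $\mathcal E$, any task that has passed $i$ levels satisfies $|\hat y-\langle x_t,w^*\rangle|\le B_i$. This holds for $i=0$. Assume it for $i-1$, and write each label stored at level $i$ as $\langle x_s,w^*\rangle+\xi_s+o_s$.

An unpoisoned label is never replaced, so it has $|o_s|\le1/T$. Every stored label lies within $B_{i-1}+\tau+1$ of its prediction, so a poisoned one has $|o_s|\le2B_{i-1}+2\tau+1$. Thus

$$\|o\|_2\le1+\sqrt K\,(2B_{i-1}+2\tau+1).$$

Suppose task $t$ passes level $i$. Its prediction error before clipping is

$$x_t^\top H_{i,t}^{-1}\Big(-\frac{w^*}W+\sum_{s\in I_{i,t}}x_s\xi_s+\sum_{s\in I_{i,t}}x_so_s\Big).$$

The matrix $H_{i,t}$ dominates both $I/W$ and $\sum_{s\in I_{i,t}}x_sx_s^\top$. By Cauchy–Schwarz and the definition of $\mathcal E$, the error has absolute value at most

$$\kappa(1+\tau+\|o\|_2)\le\kappa\sqrt K\,(2B_{i-1}+6\tau)\le\frac{8\kappa\tau\sqrt K\,B_{i-1}}{\epsilon^{1/3}}=B_i .$$

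Here we used $B_{i-1}>\epsilon^{1/3}$ and $\tau\ge1$. Clipping cannot increase the error, so the claim follows.

**The decomposition.** For $t\in\mathcal G$, let $\Delta_t=\langle x_t,w^*\rangle-\hat y_t$, which is determined before $\xi_t$ is drawn. Set

$$\zeta_t=\sqrt e\,\sin(\Delta_t+\xi_t)-\sin\Delta_t .$$

Since $\mathbb E\sin(\Delta+\xi)=e^{-1/2}\sin\Delta$, these are martingale differences bounded by $3$. The remainder $b_t=\tilde y_t-\langle x_t,w^*\rangle-\zeta_t$ satisfies

$$|b_t|\le|\sin\Delta_t-\Delta_t|+4\cdot\mathbf 1\{\eta_t\ne0\}+3/T .$$

On $\mathcal E$, the first term is at most $B_L^3/6\le\epsilon/6$. Summing gives $\sum_t|b_t|\le K/6+4K+3\le8K$. ∎

### B.2 Proof of Lemma 4.2

Write $\operatorname{Si}(ks)=\sum_jc_js^j$, so that $\sum_j|c_j|\le e^k$. Following the tensor construction of Krivine (1979), define the Hilbert space vectors

$$U(x)=\bigoplus_j\sqrt{|c_j|}\,(x/\sqrt p)^{\otimes j},\qquad U'(v)=\bigoplus_j\operatorname{sign}(c_j)\sqrt{|c_j|}\,v^{\otimes j}.$$

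Both have squared norm at most $e^k$, and $\langle U(x),U'(v)\rangle=\operatorname{Si}(\theta\langle x,v\rangle)$.

We use the Johnson–Lindenstrauss lemma in the following form. Given $n\ge2$ vectors and $0<\iota<1$, there is a linear map $J$ into dimension $O(\iota^{-2}\ln n)$ such that $|\langle Ja,Jb\rangle-\langle a,b\rangle|\le\iota\|a\|\|b\|$ for all $a,b$ among them.

Let $\mathcal X$ be an $(\alpha/128)$-net of the ball of radius $\sqrt p$, with $|\mathcal X|\le(384\sqrt p/\alpha)^p$. Apply the lemma to $U(\mathcal X)\cup U'(\mathcal V)$ with $\iota=\alpha\theta e^{-k}/64$. Since $\theta\ge p^{-1/2}$, the resulting dimension is $D\le e^{2k}(2p/\alpha)^C$. The images of these vectors have norm at most $2e^{k/2}$.

Set $a_v=JU'(v)$. To obtain $\Phi(x)$, take the point $x'\in\mathcal X$ nearest to $x$, and round $JU(x')$ to the grid of mesh $\alpha\theta/(256e^{k/2}\sqrt D)$.

Moving to $x'$, applying $J$, and rounding cause errors of at most $\alpha\theta/128$, $\alpha\theta/64$ and $\alpha\theta/128$, respectively. These sum to $\alpha\theta/32$. The bit bound follows from the norm bound and the mesh. ∎

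### B.3 Proof of Proposition 4.3

Let $\chi$ denote clipping to $[-1,1]$. For $\|w\|^2\le W$ and $\|v\|=1$, put

$$F_{w,v}(x,y)=\chi(y-\langle x,w\rangle)\,\chi(\langle x,v\rangle).$$

**The summary.** Clipping labels to $\pm(\sqrt{pW}+1)$ changes no $F_{w,v}$. Round each task to $O(p\ell)$ bits, and restrict $(w,v)$ to a net of size $e^{O(p\ell)}$. Because the functions are Lipschitz, this can be done while changing each sum over $T$ tasks by $O(1)$.

Keep buffers indexed by $j=0,1,\dots$, where the points in buffer $j$ have weight $2^j$. New tasks enter buffer $0$. When a buffer holds $2n$ points, move $n$ of them to the next buffer and discard the rest. Choose this half so that the weighted sum of every function in the net changes by at most $C2^j\sqrt{np\ell}$. Such a half exists: pair the points, select randomly within each pair, and apply Hoeffding's inequality with a union bound.

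Buffer $j$ is emptied at most $T/(2^{j+1}n)$ times. The total error is therefore at most $CT\ell\sqrt{p\ell/n}$, which is at most $K$ for $n=\lceil Cp\ell^3/\epsilon^2\rceil$. The buffers use $O(np\ell^2)$ bits. They give estimates $\hat F_{w,v}$ within $CK$ of $\sum_tF_{w,v}(x_t,y_t)$ for all $w$ and $v$. Output a minimizer $\hat w$ of $\sup_v|\hat F_{w,v}|$.

**The risk.** Let $\bar F_{w,v}$ be the expectation of the sum on clean labels. Let $Z$ be the supremum over $w,v$ of the absolute deviation of that sum from $\bar F_{w,v}$.

Each factor of $F_{w,v}$ is a fixed monotone function of a member of a linear space of dimension at most $p+1$. It therefore belongs to a VC-subgraph class of index $O(p)$. Hence the products have $L_2$ covering numbers at most $(C/\iota)^{Cp}$ at scale $\iota$, under any probability measure (van der Vaart and Wellner, 1996, Section 2.6). Symmetrization and Dudley's bound give $\mathbb EZ\le C\sqrt{pT}$. The bounded differences inequality gives $\Pr(Z>\mathbb EZ+s)\le e^{-s^2/(2T)}$.

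Poisoning changes each sum by at most $2K$, and $\bar F_{w^*,v}=0$. It follows that $\sup_v|\bar F_{\hat w,v}|\le C(K+Z)$.

Put $\rho=\|\hat w-w^*\|$ and, if $\rho>0$, $v=(w^*-\hat w)/\rho$. The function $b\mapsto\mathbb E\chi(b+\xi)$ is odd and is at least $c\min\{b,1\}$ for $b\ge0$. Informativeness gives

$$c\alpha T\min\{\rho,1\}\le\bar F_{\hat w,v}\le C(K+Z).$$

By (1) and the tail bound, $\Pr(\rho>1)\le e^{-c\alpha^2T}\le1/(TW)$. Since $\rho^2\le4W$ and $\mathbb EZ^2\le CpT$, we conclude that $\mathbb E\rho^2\le C\alpha^{-2}(\epsilon^2+p/T)$. ∎

### B.4 Proof of Theorem 4.4

If $\epsilon>\epsilon_0$, the learner of Proposition 4.3 fits in $(2p\ell/\alpha)^C$ bits and gives the result. Otherwise, run Algorithm 1 with $k=\min\{\sqrt p,(\ln m)/6\}$.

**Memory.** The quantities $H_i-I/W$, $f_i$, $s$ and $M$ are bounded sums of grid values and can be stored exactly. The screening levels need $O(p^2\ell^2)$ bits. By Lemma 4.2, the total is at most $e^{3k}(2p\ell/\alpha)^{C_1}$ for an absolute constant $C_1$. This is at most $m$ when the constant in the theorem is large enough.

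**Identification.** We use three elementary bounds on the sine integral: $|\operatorname{Si}(s)|\le2$, $|\operatorname{Si}(s)|\le|s|$, and $\operatorname{Si}(s)\ge\frac12\min\{s,1\}$ for $s\ge0$. Since $\operatorname{Si}$ is odd and $\theta\le1$, the last bound gives

$$s\operatorname{Si}(\theta s)\ge\tfrac\theta2\min\{s^2,1\}\qquad\text{for all }s\in\mathbb R.$$

The first two bounds and Lemma 4.2 give

$$|h_v(x_t)|\le3,\qquad\sum_{t\in\mathcal G}h_v(x_t)^2\le4\theta^2T.\tag{5}$$

By Lemma 4.1, $\sum_{t\in\mathcal G}\min\{\langle x_t,v\rangle^2,1\}\ge\alpha T/2$. Given a unit vector $u$, choose $v\in\mathcal V$ with $\|u-v\|\le\alpha/64$. Then

$$\sum_{t\in\mathcal G}\langle x_t,u\rangle h_v(x_t)\ge\frac{\alpha\theta T}4-\frac{\alpha\theta}{32}\sqrt3\,T-\frac\alpha{64}\sqrt{3T}\cdot2\theta\sqrt T\ge\frac{\alpha\theta T}8.\tag{6}$$

The two subtracted terms account for the approximation in Lemma 4.2 and for replacing $v$ by $u$.

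**The risk.** The objective in Step 3, evaluated at $w^*$, equals

$$Z=\max_{v\in\mathcal V}\Big|\sum_{t\in\mathcal G}(\zeta_t+b_t)h_v(x_t)\Big|.$$

Its value at $\hat w$ is no larger. Applying (6) to the direction of $\hat w-w^*$ gives $\|\hat w-w^*\|\le16Z/(\alpha\theta T)$.

Let $Z_0=\max_v|\sum_{t\in\mathcal G}\zeta_th_v(x_t)|$. The coefficients $h_v(x_t)$ and the set $\mathcal G$ are deterministic. Azuma's inequality, (5) and a union bound therefore give

$$\mathbb EZ_0^2\le C\theta^2T\ln(2|\mathcal V|)\le C\theta^2Tp/\alpha .$$

On $\mathcal E$, we have $Z\le Z_0+24K$. The complement of $\mathcal E$ contributes at most $4W/(TW)=4/T$ to the risk. Hence

$$\mathcal R(\hat w)\le\frac{Cp}{\alpha^3T}+\frac{C\epsilon^2}{\alpha^2\theta^2}.$$

The theorem follows because $\theta^{-2}=\max\{1,36p/\ln^2m\}$. ∎

## C Missing details from Section 5

We first check that the tasks of Section 3 are informative. For a unit vector $v$ and uniform $z$, the variable $s=\langle x(z),v\rangle$ is a polynomial of degree $r$ with $\mathbb Es^2=1$. Bonami's inequality states that any such polynomial has $\mathbb Es^4\le9^r$.

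For $0<b\le1$, we have $\min\{s^2,1\}\ge bs^2-b^2s^4/4$. Taking $b=2\cdot9^{-r}$ gives $\mathbb E\min\{s^2,1\}\ge9^{-r}$. Thus the features are $(9^{-r}/2)$-informative whenever

$$\text{each }z\in\Omega\text{ occurs between }T/(2N)\text{ and }2T/N\text{ times}.\tag{7}$$

### C.1 Proof of Theorem 5.1

Theorem 4.4 gives both upper bounds. For the lower bounds, take $r=1$, $d=p$ and the cyclic order, which satisfies (7). Theorem 3.1(a) gives $\mathcal R^*_m\ge c\epsilon^2p/\ln^2m$.

The other two terms hold even for offline learners.

- Restrict $w^*$ to $\{\pm1/(2\sqrt T)\}^p$, with no attack. Neighboring parameters give label laws with KL divergence $1/2$. Assouad's lemma gives risk at least $cp/T$.
- Compare $w^*=0$ with $w^*=(\epsilon/4,0,\dots,0)$. Maximal coupling turns the second label law into the first with at most $K/8$ expected changes. The budget interrupts this attack with probability at most $1/8$. The final step of Appendix A.3 then gives risk at least $c\epsilon^2$.

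The maximum of these bounds is comparable to their sum. ∎

### C.2 Proof of Theorem 5.2

Let $C$ be the constant of Theorem 3.1. Choose $d$ so large that

$$d^\delta\ge1000,\qquad d^{\delta/2}\ge\big(C+C(2A+1)\ln d\big)^2 .$$

For large $r$, take $p=d^r$, $K=pN^3$ and $T=pN^6$, with $z_t$ i.i.d. uniform. Then

$$\epsilon=N^{-3},\qquad K^2/T=p,\qquad p/T=\epsilon^2,\qquad T=p^{1+6d/\log_2d}.$$

For (a), Chernoff's bound shows that (7) fails with probability at most $2Ne^{-T/(8N)}$, which is $o(\epsilon^2)$. When (7) holds, condition (1) holds with $\alpha=9^{-r}/2$. Apply Theorem 4.4 conditionally on the features, with $m$ large. Its estimator always has squared error at most $4W=4$. Therefore, for large $r$,

$$\mathcal R(\hat w)\le C'\,729^r\epsilon^2\le p^\delta\epsilon^2 .$$

For (b), apply Theorem 3.1(b) with $Q\le p^{2A+1}$. Since $\ln Q/r\le(2A+1)\ln d$, for large $r$ we obtain

$$\mathcal R(\hat w)\ge c\,p^{1-\delta/2}\epsilon^2\ge p^{1-\delta}\epsilon^2 .\qquad∎$$
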